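# Minimax Rates for Stochastic Compositional Optimization: When Are Two Expectations Harder than One?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Fang and Liu introduced stochastic compositional gradient descent (SCGD) for minimizing $\mathbf E_v[f_v(\mathbf E_w[g_w(x)])]$, where the outer function is smooth, the inner function is Lipschitz, and only the composition is convex. After $k$ samples they obtained the rates $\mathcal O(k^{-1/4})$ for convex problems and $\mathcal O(k^{-2/3})$ for strongly convex problems. They conjectured that the problem is harder than minimizing a single expectation. We determine the optimal dimension-free rates under their assumptions.

For convex problems the optimal rate is $\Theta(k^{-1/2}\log k)$, so the conjecture holds, by exactly one logarithm. The lower bound applies to all randomized methods, with every problem constant fixed and with unbiased samples of a Clarke Jacobian. The optimal rate becomes $\Theta(k^{-1/2})$ when the sampled Jacobians integrate to the inner function along segments, which does not require smoothness. For strongly convex problems the optimal rate is $\Theta(k^{-1})$, and the original SCGD attains it once its stepsizes share one time scale. The same algorithm attains $\mathcal O(k^{-1/2})$ for nonsmooth weakly convex problems.

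## 1 Introduction

Stochastic subgradient methods minimize a convex expected value at the rate $k^{-1/2}$, or $k^{-1}$ under strong convexity, and neither rate can be improved [2, 3]. These guarantees rest on unbiased subgradient samples, which are unavailable when an expectation sits inside a nonlinear function. We determine how much is lost. Following Wang, Fang and Liu [1], we study

$$\min_{x\in\mathcal X}F(x)=f(g(x)),\qquad f(y)=\mathbf E[f_v(y)],\quad g(x)=\mathbf E[g_w(x)], \tag{1}$$

where $g:\Re^n\to\Re^m$ is Lipschitz and $f:\Re^m\to\Re$ is smooth. No convexity or monotonicity is imposed on the layers.

One *call* to the sampling oracle draws a fresh pair $(w,v)$ and answers two *queries*:

- An inner query $x\in\mathcal X$ returns $g_w(x)$ and an $n\times m$ matrix $\widetilde\nabla g_w(x)$ of noisy generalized gradients.
- An outer query $y\in\Re^m$, which may depend on the inner answer, returns $\nabla f_v(y)$.

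A *$k$-call method* is any adaptive, possibly randomized rule that makes at most $k$ calls and returns a point $\widehat x\in\mathcal X$. The paper [1] asks whether its rates can be improved and what the lower bounds for (1) are.

**Related Works** Most later improvements restrict the problem class. For smooth $g$, faster rates appear in [4], and the nonconvex rate $k^{-1/2}$ is reached in [5, 6, 7]. Jiang et al. [8] obtain the optimal convex and strongly convex rates for mean-square smooth layers, evaluating each sample at two points. Zhang and Lan [9] obtain them for nonsmooth $g$, provided both layers are convex and $f$ is monotone. Zhu et al. [10] prove the rate $k^{-1/3}$ for a weakly convex problem with a specific nonsmooth outer function.

For the full class of [1], the strongest technique we know is multilevel Monte Carlo [11, 12, 13], which recovers the classical rates up to logarithms. When gradient accuracy $\epsilon$ costs $\epsilon^{-2}$, Paing and Jacot [14] bound the cost of smooth convex minimization between $\epsilon^{-2}$ and $\epsilon^{-2}\log^2(1/\epsilon)$. We know of no published result deciding whether logarithms are needed for (1).

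**Scope of Work** Our contributions are the following.

- We prove an $\Omega(k^{-1/2}\log k)$ lower bound for convex problems (Theorem 8). A standard multilevel estimator matches it (Theorem 7).
- We remove the logarithm under an integrability condition that covers differentiable, componentwise convex and semialgebraic inner functions (Theorem 6).
- We improve all three rates of the basic SCGD by changing its stepsizes. The convex rate goes from $k^{-1/4}$ to $k^{-1/3}$, and the strongly convex rate from $k^{-2/3}$ to the optimal $k^{-1}$. The nonconvex rate goes from $k^{-1/4}$ to $k^{-1/2}$ and extends to constrained weakly convex problems (Theorems 3–5).

Table 1: Sample error complexities. Assumptions 1–2 include the smooth case of [1].

| | Nonsmooth, [1] | Smooth, [1] | Assumption 1 | Assumptions 1–2 |
|---|---|---|---|---|
| Convex | $\mathcal O(k^{-1/4})$ | $\mathcal O(k^{-2/7})$ | $\Theta(k^{-1/2}\log k)$ | $\Theta(k^{-1/2})$ |
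| Strongly convex | $\mathcal O(k^{-2/3})$ | $\mathcal O(k^{-4/5})$ | $\Theta(k^{-1})$ | $\Theta(k^{-1})$ |

The three lower bounds without a logarithm are classical [2, 3], since $m=1$ and $f(y)=y$ give ordinary stochastic optimization.

Section 2 analyzes the basic SCGD. Section 3 gives the optimal methods for convex problems, and Section 4 proves the lower bound.

**Notations** A prime denotes transposition. Vector norms are Euclidean, and norms of matrices and higher derivatives are operator norms. The matrix $\nabla g$ is $n\times m$. We write $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, $D$ for the diameter of $\mathcal X$, and $F^*=F(x^*)$ for the optimal value. The constant $C$ may change from line to line. Neither $C$ nor $\mathcal O(\cdot)$ hides any dependence on $k$, $n$ or $m$.

## 2 The Basic Algorithm on a Single Time Scale

We first revisit the method of [1].

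> **Algorithm 1** Basic SCGD
>
> **Input:** $x_0\in\mathcal X$, one sample $y_0=g_w(x_0)$, stepsizes $\alpha_k,\beta_k$.
>
> For $k=0,1,\dots$, make one call and set
> $$y_{k+1}=(1-\beta_k)y_k+\beta_kg_{w_k}(x_k),$$
> $$x_{k+1}=\Pi_{\mathcal X}\{x_k-\alpha_k\widetilde\nabla g_{w_k}(x_k)\nabla f_{v_k}(y_{k+1})\}.$$

The analysis in [1] allows successive steps to add up in one direction, which leads to the requirement $\alpha_k/\beta_k\to0$. We show that such a drift is paid for by a decrease of the objective. We use past iterates as comparison points, a device borrowed from last-iterate analysis [15].

### 2.1 Preliminaries

We work under the standing assumption of [1].

**Assumption 1** *There are positive constants $C_g,C_f,V_g,L_f$ such that, almost surely and for all $x,\bar x\in\mathcal X$ and $y\in\Re^m$:*

1. *$\mathcal X$ is closed and convex, a minimizer $x^*$ exists, $f$ is continuously differentiable, and $\|g(x)-g(\bar x)\|^2\le C_g\|x-\bar x\|^2$.*
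2. *$\mathbf E[g_w(x)\mid v]=g(x)$ and $h(x):=\mathbf E[\widetilde\nabla g_w(x)\nabla f_v(g(x))]\in\partial F(x)$.*
3. *$\mathbf E[\|\widetilde\nabla g_w(x)\|^2\mid v]\le C_g$ and $\mathbf E[\|g_w(x)-g(x)\|^2\mid v]\le V_g$.*
4. *$\mathbf E[\|\nabla f_v(y)\|^2\mid w]\le C_f$, and $\nabla f_v$ is $L_f$-Lipschitz.*

The arXiv text of [1] states the inclusion in item 2 conditionally on $v$, which implies the form above. Our lower bound holds for that version too, as shown at the end of Section 4.

In this section $F$ is $\rho$-weakly convex for some $\rho\ge0$, so that

$$F(\bar x)\ge F(x)+h(x)'(\bar x-x)-\tfrac\rho2\|\bar x-x\|^2,\qquad x,\bar x\in\mathcal X. \tag{2}$$

Convex problems have $\rho=0$. We use the stepsizes

$$0<\beta_k\le\frac12,\qquad \alpha_k=\frac{\tau\beta_k}{1-\beta_k},\qquad 0<\tau\le\frac1{16(L_fC_g+\rho)}, \tag{3}$$

for which $\tau\beta_k\le\alpha_k\le2\tau\beta_k$. Constants may depend on $\tau$, the problem constants and $F(x_0)-F^*$.

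Let $\mathbf E_k$ denote expectation given the history before iteration $k$. Define probability measures on the past iterates by $\mu_0=\delta_{x_0}$ and $\mu_{k+1}=(1-\beta_k)\mu_k+\beta_k\delta_{x_k}$. Put

$$\Delta_k=F(x_k)-F^*,\qquad A_k=\int(F-F^*)\,d\mu_k,\qquad S_k=\int\|x_k-x\|^2\,d\mu_k(x),$$

$$n_k=C_g^{-1/2}\Big(y_k-\int g\,d\mu_k\Big),\qquad R_k=S_k+\|n_k\|^2,\qquad \nu_k^2=\mathbf E_k\|n_{k+1}\|^2 .$$

The definitions and the unbiasedness of $g_w$ give

$$A_{k+1}=(1-\beta_k)A_k+\beta_k\Delta_k,\qquad \nu_k^2\le(1-\beta_k)^2\|n_k\|^2+\beta_k^2V_g/C_g. \tag{4}$$

**Lemma 1** *Let $b_k=L_fC_g(\sqrt{S_k}+\nu_k)$. Then $b_k^2\le2L_f^2C_g^2R_k+C\beta_k^2$. Moreover, every $x\in\mathcal X$ determined before iteration $k$ satisfies*

$$\mathbf E_k\|x_{k+1}-x\|^2\le(1+\rho\alpha_k)\|x_k-x\|^2+2\alpha_k\big(F(x)-F(x_k)\big)+2\alpha_kb_k\|x_k-x\|+C\beta_k^2 .$$

*Proof.* The first claim follows from (4). For the second, write

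$$y_{k+1}-g(x_k)=(1-\beta_k)\int\big(g-g(x_k)\big)\,d\mu_k+\sqrt{C_g}\,n_{k+1}.$$

The conditional root mean square of this vector is at most $\sqrt{C_g}(\sqrt{S_k}+\nu_k)$. By Cauchy–Schwarz and the Lipschitz continuity of $\nabla f_v$, the conditional mean of the search direction is within $b_k$ of $h(x_k)$. Conditioning on $w_k$ shows that its second moment is at most $C_fC_g$. Now use the nonexpansiveness of $\Pi_{\mathcal X}$, expand the square, and apply (2). ∎

**Lemma 2 (Tracking Is Paid for by Descent)** *Under Assumption 1, (2) and (3),*

$$\mathbf E_kR_{k+1}+2\tau A_{k+1}\le(1-\beta_k/2)R_k+2\tau A_k+C\beta_k^2 .$$

*Proof.* The measure $\mu_{k+1}$ is determined before iteration $k$, so we may integrate Lemma 1 against it:

$$\mathbf E_kS_{k+1}\le(1-\beta_k+\rho\tau\beta_k)S_k+2\alpha_k(A_{k+1}-\Delta_k)+2\alpha_kb_k\sqrt{S_k}+C\beta_k^2 .$$

By (3) and (4), the second term telescopes:

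$$\alpha_k(A_{k+1}-\Delta_k)=\tau\beta_k(A_k-\Delta_k)=\tau(A_k-A_{k+1}).$$

The choice of $\tau$ gives

$$\rho\tau\beta_kS_k+2\alpha_kb_k\sqrt{S_k}\le\tfrac{\beta_k}4\big(S_k+\nu_k\sqrt{S_k}\big)\le\tfrac{\beta_k}2S_k+\beta_k\nu_k^2 .$$

Add $\nu_k^2$ to both sides of the first inequality. Then use $(1+\beta_k)\nu_k^2\le(1-\beta_k)\|n_k\|^2+C\beta_k^2$, which follows from (4). ∎

### 2.2 Rate of Convergence

Let $Z_k=\|x_k-x^*\|^2$, and let $\widehat x_k=\int x\,d\mu_k$ be the running average of the iterates. For convex $F$, Jensen's inequality gives $F(\widehat x_k)-F^*\le A_k$. The next three theorems concern Algorithm 1 under Assumption 1 and (3).

**Theorem 3 (Basic SCGD for Convex Problems)** *Let $F$ be convex, $D<\infty$ and $\beta_k=\frac12(k+1)^{-2/3}$. Then*

$$\mathbf E\Big[F\Big(\frac1k\sum_{t<k}\widehat x_t\Big)-F^*\Big]=\mathcal O(k^{-1/3}).$$

*Proof.* Lemma 1 with $x=x^*$ and (4) give

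$$\mathbf E_kZ_{k+1}+\tau A_{k+1}\le Z_k+(1-\beta_k)\tau A_k+C\beta_k\sqrt{R_k}+C\beta_k^2 .$$

Let $\lambda_0=1$, $\lambda_{k+1}=\lambda_k+\beta_k/16$, and

$$\Phi_k=\lambda_k(Z_k+\tau A_k)+\lambda_k^2(R_k+2\tau A_k).$$

Write $\lambda=\lambda_{k+1}=\Theta((k+1)^{1/3})$, so that $\lambda^2-\lambda_k^2\le\lambda\beta_k/8$ and $\lambda^2\beta_k\le C$. Using Lemma 2, we obtain

$$\begin{aligned}\frac{\mathbf E_k\Phi_{k+1}-\Phi_k}{\beta_k}&\le\frac{D^2+\tau A_k}{16}+\frac\lambda8(R_k+2\tau A_k)-\lambda\tau A_k+C\lambda\sqrt{R_k}-\frac{\lambda^2}2R_k+C\\&\le C-\frac{\lambda\tau}2A_k .\end{aligned}$$

Hence $\sum_{t<k}\beta_t\lambda_{t+1}\mathbf EA_t=\mathcal O(k^{1/3})$. Each weight $\beta_t\lambda_{t+1}$ is $\Omega(k^{-1/3})$, so $\sum_{t<k}\mathbf EA_t=\mathcal O(k^{2/3})$. Convexity completes the proof. ∎

As in [1], we call a convex $F$ strongly convex if $F(x)-F^*\ge\sigma\|x-x^*\|^2$ on $\mathcal X$ for some $\sigma>0$. Since $\|h\|^2\le C_fC_g$, this implies $\Delta_0\le C_fC_g/\sigma$. The next bound is therefore uniform over the problem class.

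**Theorem 4 (Basic SCGD for Strongly Convex Problems)** *Let $F$ be strongly convex, and set*

$$\lambda=\frac{32\tau L_f^2C_g^2}\sigma,\qquad\theta=\min\Big\{\frac{\tau\sigma}2,\frac1{1+2\lambda},\frac14\Big\},\qquad\beta_k=\frac2{\theta k+4}.$$

*Then $x_k\to x^*$ almost surely, and*

$$\mathbf E\|x_k-x^*\|^2=\mathcal O(1/k),\qquad\mathbf E[F(\widehat x_k)-F^*]=\mathcal O(1/k).$$

*Proof.* Apply Lemma 1 with $x=x^*$, using $\Delta_k\ge\sigma Z_k$ and $2b_k\sqrt{Z_k}\le\sigma Z_k/2+2b_k^2/\sigma$. This gives

$$\mathbf E_kZ_{k+1}\le(1-\tau\sigma\beta_k/2)Z_k-\tau\beta_k\Delta_k+\tfrac\lambda4\beta_kR_k+C\beta_k^2 .$$

Let $\Phi_k=Z_k+\tau A_k+\lambda(R_k+2\tau A_k)$. By (4) and Lemma 2,

$$\mathbf E_k\Phi_{k+1}\le\Phi_k-\beta_k\big(\tfrac{\tau\sigma}2Z_k+\tau A_k+\tfrac\lambda4R_k\big)+C\beta_k^2\le(1-\theta\beta_k)\Phi_k+C\beta_k^2 .$$

With $s=k+4/\theta$, it follows that $s(s-1)\mathbf E\Phi_{k+1}\le(s-1)(s-2)\mathbf E\Phi_k+C$. Summing gives $\mathbf E\Phi_k=\mathcal O(1/k)$. Finally, $\Phi_k+C\sum_{t\ge k}\beta_t^2$ is a nonnegative supermartingale, and its almost sure limit is zero by Fatou's lemma. ∎

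For $\rho>0$ we measure stationarity as in [16], through the Moreau envelope

$$\varphi(x)=\min_{z\in\mathcal X}\{F(z)+\rho\|z-x\|^2\}.$$

Its gradient is $2\rho(x-\bar x)$, where $\bar x$ is the minimizer. If $\mathcal X=\Re^n$ and $\nabla F$ is $\rho$-Lipschitz, then $\|\nabla F\|\le\frac32\|\nabla\varphi\|$, so this measure controls the one used in [1].

**Theorem 5 (Basic SCGD for Weakly Convex Problems)** *Let $\rho>0$ and $\beta_t=1/(2\sqrt k)$ for $t<k$. Then*

$$\frac1k\sum_{t<k}\mathbf E\|\nabla\varphi(x_t)\|^2=\mathcal O(k^{-1/2}).$$

*Proof.* Summing Lemma 2 gives $\sum_{t<k}\beta_t\mathbf ER_t\le C$, and hence $\sum_{t<k}\alpha_t\mathbf Eb_t^2\le C$. Apply Lemma 1 with $x=\bar x_t$, noting that $F(\bar x_t)-F(x_t)\le-\rho\|x_t-\bar x_t\|^2$. With Young's inequality, this yields

$$\begin{aligned}\mathbf E_t\varphi(x_{t+1})&\le F(\bar x_t)+\rho\,\mathbf E_t\|x_{t+1}-\bar x_t\|^2\\&\le\varphi(x_t)-\tfrac{\alpha_t}8\|\nabla\varphi(x_t)\|^2+2\alpha_tb_t^2+C\beta_t^2 .\end{aligned}$$

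Sum over $t<k$ and use $F^*\le\varphi\le F$ on $\mathcal X$. ∎

## 3 Acceleration for Nonsmooth Convex Optimization

In this section $F$ is convex and $D<\infty$.

### 3.1 Integrable Jacobians

**Assumption 2** *The mean $G(x)=\mathbf E[\widetilde\nabla g_w(x)]$ satisfies*

$$g(\bar x)-g(x)=\int_0^1G\big(x+s(\bar x-x)\big)'(\bar x-x)\,ds,\qquad x,\bar x\in\mathcal X .$$

This holds if $g$ is differentiable and $G=\nabla g$, or if the components of $g$ are convex and the columns of $G$ are subgradients. More generally, it holds for selections of conservative Jacobians, which include Clarke Jacobians of Lipschitz semialgebraic maps [21].

The next algorithm combines three known devices: queries at averaged iterates [17, 18], linearized tracking [9, 19], and differentiation at a random point of a segment [20].

> **Algorithm 2** Averaged SCGD
>
> **Input:** $x_0=z_1\in\mathcal X$, $y_0=0$, $\beta_t=2/(t+1)$, $\alpha_t=D/\sqrt{C_fC_gt}$.
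>
> For $t=1,2,\dots$:
> 1. Set $x_t=(1-\beta_t)x_{t-1}+\beta_tz_t$.
> 2. Make one call at a uniform point of the segment $[x_{t-1},x_t]$. Let $J_t$ be the returned matrix.
> 3. With a second call, set
> $$y_t=(1-\beta_t)\big(y_{t-1}+J_t'(x_t-x_{t-1})\big)+\beta_tg_{w_t}(x_t),$$
> $$z_{t+1}=\Pi_{\mathcal X}\{z_t-\alpha_t\widetilde\nabla g_{w_t}(x_t)\nabla f_{v_t}(y_t)\}.$$

**Theorem 6 (Optimal Rate with Integrable Jacobians)** *Under Assumptions 1 and 2, Algorithm 2 satisfies*

$$\mathbf E[F(x_k)-F^*]\le\frac{3D\sqrt{C_g}\,\big(\sqrt{C_f}+L_f\Sigma\big)}{\sqrt k},\qquad\Sigma^2=V_g+C_gD^2 .$$

*Proof.* Let $\Gamma_t=t(t+1)/2$, so that $\Gamma_t(1-\beta_t)=\Gamma_{t-1}$ and $\Gamma_t\beta_t=t$. By Assumption 2, $\Gamma_t(y_t-g(x_t))$ is a martingale starting at zero. Since $\|x_t-x_{t-1}\|\le\beta_tD$ and the two calls are independent, its $t$-th increment has second moment at most $t^2\Sigma^2$. Therefore

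$$\mathbf E\|y_t-g(x_t)\|^2\le\Gamma_t^{-2}\sum_{j\le t}j^2\Sigma^2\le\frac{4\Sigma^2}{3t}.$$

Convexity and the identity $\Gamma_tx_t=\Gamma_{t-1}x_{t-1}+tz_t$ give

$$\Gamma_t\Delta_t-\Gamma_{t-1}\Delta_{t-1}\le h(x_t)'\big(t(x_t-x^*)+\Gamma_{t-1}(x_t-x_{t-1})\big)=t\,h(x_t)'(z_t-x^*).$$

Arguing as in Lemma 1,

$$\mathbf E[h(x_t)'(z_t-x^*)]\le\frac{\mathbf E\|z_t-x^*\|^2-\mathbf E\|z_{t+1}-x^*\|^2}{2\alpha_t}+\frac{\alpha_tC_fC_g}2+\frac{2DL_f\sqrt{C_g}\,\Sigma}{\sqrt{3t}} .$$

Multiply by $t$ and sum. Since $t/\alpha_t$ is increasing,

$$\Gamma_k\mathbf E\Delta_k\le k^{3/2}D\sqrt{C_g}\,\big(\sqrt{C_f}+2L_f\Sigma/\sqrt3\big).$$

Divide by $\Gamma_k\ge k^2/2$. ∎

### 3.2 General Jacobians

Without Assumption 2 we use randomized multilevel Monte Carlo [12, 13]. The technique is standard. We include the proof because our oracle does not allow a sample to be reused at a second point.

**Theorem 7 (Optimal Rate under Assumption 1)** *Let $B^2=C_g(C_f+L_f^2V_g)$. Under Assumption 1, for every $k\ge100$ there is a $k$-call method with $\mathbf E[F(\widehat x)-F^*]\le CDB\,k^{-1/2}\log k$, where $C$ is absolute.*

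*Proof.* At a point $x$, let $Y$ be the mean of $2^j$ samples of $g_w(x)$. Let $H_j$ be the mean of $2^j$ fresh samples of $\widetilde\nabla g_w(x)\nabla f_v(Y)$. This takes $2^{j+1}$ calls, and conditioning on $Y$ gives $\mathbf E\|H_j-h(x)\|^2\le2^{-j}B^2$.

Let $J=\lceil\log_2k\rceil$. For $1\le j\le J$, with probability $2^{-j}$ return $H=H_0+2^j(H_j-H_{j-1})$, and with the remaining probability return $H=H_0$. Then $\mathbf EH=\mathbf EH_J$, so the bias is at most $B/\sqrt k$. Also $\mathbf E\|H\|^2\le(2+12J)B^2$, and the expected number of calls is at most $2+3J\le5J$.

Run $T=\lfloor k/(10J)\rfloor$ projected subgradient steps with this estimator and stepsize $D/(B\sqrt{14JT})$. By the usual telescoping argument, the averaged iterate has expected error at most $DB(\sqrt{14J/T}+k^{-1/2})$.

The levels can be drawn in advance. By Markov's inequality, their total cost is at most $k$ with probability at least $1/2$. Drawing them conditionally on this event at most doubles the expected error. ∎

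## 4 A Matching Lower Bound

In this section all constants are absolute.

**Theorem 8 (Lower Bound for Convex Problems)** *There are constants $c,C>0$ such that, for every sufficiently large $k$, there are dimensions $n,m$ with the following property. Let $\mathcal X=\{x\in\Re^n:\|x\|\le1/2\}$. For every $k$-call method there is an instance of (1) such that:*

*(a) Assumption 1 holds with $C_g=C_f=V_g=L_f=C$, and $w,v$ are independent;*

*(b) $F$ is convex, and $\mathbf E[\widetilde\nabla g_w(x)]$ belongs to the Clarke Jacobian of $g$ at every $x\in\mathcal X$;*

*(c) $\mathbf E[F(\widehat x)-F^*]\ge c\,k^{-1/2}\log k$.*

Replacing $g$ by $\lambda_1g(\cdot/D)$ and $f$ by $\lambda_2f(\cdot/\lambda_1)$, with $\lambda_1$ and then $\lambda_2$ small, gives the same order for any prescribed positive constants and diameter.

The objective will be a sum of $L=\Theta(\log k)$ convex functions, which we call levels. Level $\ell$ has slope $a_\ell$ and hides $4^\ell$ directions. Its gradient is visible only to a method that knows the inner value to accuracy $a_\ell$. The difficulty is that $g$ is Lipschitz on a set of unit diameter, so samples taken at one point carry information about other points, and could serve several levels at once. We will show that such sharing saves at most a constant factor.

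### 4.1 The Hard Instances

For a constant $c_1\in(0,1]$ to be fixed later, set

$$L=\lfloor\tfrac1{16}\log_4k\rfloor,\quad N=4^L,\quad\gamma=N^{-2},\quad\delta=\gamma/20,\quad q=N^5,\quad\epsilon=c_1\sqrt{L/k},\quad a_\ell=2^\ell\epsilon .$$

Since $k^{1/16}/4\le N\le k^{1/16}$, for large $k$ we have

$$a_LN^7\le1/8,\qquad2k\exp(-q\delta^2/4)\le1 . \tag{5}$$

With $k$ fixed, we will choose $n$ large, and then a second dimension $d\ge n$ large. Let $\mathcal B$ be the closed unit ball of $\Re^n$.

**The objective.** Draw independent uniform unit vectors $e_{\ell,i}\in\Re^n$ for $1\le\ell\le L$ and $1\le i\le4^\ell$. Let the $U_i$ be independent with a fixed smooth density supported in $[-1,1]$. Define

$$F=\sum_{\ell=1}^LF_\ell,\qquad F_\ell(x)=a_\ell\,\mathbf E_U\max_{i\le4^\ell}\big\{e_{\ell,i}'x-i\gamma+\gamma U_i/8\big\}.$$

Each $F_\ell$ is a smoothed, randomized version of Nemirovski's function [22, 23]. It is convex, and

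$$\|\nabla F_\ell\|\le a_\ell,\qquad\big|F_\ell(x)-a_\ell\max_ie_{\ell,i}'x\big|\le2a_\ell/N . \tag{6}$$

In particular $|F|\le1$ on $\mathcal X$. Put one derivative on the maximum and the others on the smoothing density. This shows that the derivatives of $F_\ell$ of order $j=2,3$ have norm at most $Ca_\ell N^j\gamma^{1-j}\le Ca_\ell N^7$.

**The key.** Define the unit vector

$$\phi(x)=\bigotimes_{i=1}^n\big(\cos(x_i/2),\sin(x_i/2)\big)^{\otimes q}\in\Re^{2^{nq}} .$$

Its kernel is

$$\kappa(x,\bar x)=\phi(x)'\phi(\bar x)=\prod_i\cos^q\frac{x_i-\bar x_i}2=\mathbf E\cos\big(\omega'(x-\bar x)\big),$$

where $2\omega$ is a sum of $q$ independent uniform sign vectors. The $j$-th derivative of $\phi$ in a unit direction $\xi$ thus has squared norm $\mathbf E(\omega'\xi)^{2j}$. Hence the first two derivatives of $\phi$ have norm at most $q$.

For $|t|\le1$ we have $0<\cos t\le e^{-t^2/2}$ and $|\tan t|\le2|t|$. So for $x,\bar x\in\mathcal B$,

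$$0<\kappa(x,\bar x)\le e^{-q\|x-\bar x\|^2/8},\qquad\|\nabla_x\kappa(x,\bar x)\|\le q\,\kappa(x,\bar x). \tag{7}$$

Independently of the directions, draw a $d\times2^{nq}$ matrix $W$ with independent $\mathcal N(0,1/d)$ entries. The *key* is

$$u(x)=W\phi(x)/q .$$

Its first two derivatives have norm at most $\|W\|$. For fixed $n$, the law of large numbers gives $\mathbf P(\|W\|\le3)\to1$ as $d\to\infty$.

**The two layers.** Let $\psi(\xi)\in[0,1]$ be a fixed smooth function of $\|\xi\|^2$ that equals $1$ for $\|\xi\|\le1/2$ and $0$ for $\|\xi\|\ge1$. Its first two derivatives are bounded independently of the dimension. Write $y=(p,r,z,s)\in\Re^n\times\Re^d\times\Re^n\times\Re$, and set

$$Q(p,r,z)=\sum_{\ell=1}^L\psi(p)\,\psi\Big(\frac{(r,z)}{a_\ell}\Big)\,z'\nabla F_\ell(p),\qquad f^\circ(p,r,z)=Q(p,r-u(p),z),$$

$$f(y)=s+f^\circ(p,r,z),\qquad g(x)=\big(x,u(x),0,F(x)\big),\qquad G=[\,0,\ 0,\ I_n,\ 0\,].$$

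On $\mathcal X$ we have $f(g(x))=F(x)$ and $G\nabla f(g(x))=\nabla F(x)$. The matrix $G$ is not yet a Clarke Jacobian of $g$. An arbitrarily small perturbation will arrange this in Section 4.3.

The oracle is given by

$$g_w(x)=g(x)+(\xi,\xi_0),\qquad\widetilde\nabla g_w(x)=G+[0,0,0,\zeta],\qquad f_v(y)=f(y)+v'(p,r,z),$$

with independent $\xi,v\sim\mathcal N(0,I_{2n+d}/d)$, $\zeta\sim\mathcal N(0,I_n/d)$ and $\xi_0\sim\mathcal N(0,1)$.

**Lemma 9** *We have $\|\nabla Q\|\le Ca_L$ and $\|\nabla^2Q\|\le C$. If $\|W\|\le3$, Assumption 1 holds with absolute constants. None of these constants depends on $c_1$.*

*Proof.* The $\ell$-th term of $Q$ is the inner product of two factors. The first, $\psi(p)\nabla F_\ell(p)$, has norm at most $a_\ell$, and its first two derivatives are at most $Ca_\ell N^7$. The second, $\psi((r,z)/a_\ell)z$, has norm at most $a_\ell$, first derivative at most $C$, and second derivative at most $C/a_\ell$.

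This last derivative vanishes outside the shell $a_\ell/2<\|(r,z)\|<a_\ell$, and these shells are disjoint. The product rule therefore gives

$$\|\nabla Q\|\le Ca_L(1+a_LN^7),\qquad\|\nabla^2Q\|\le C(1+a_LN^7).$$

Now use (5). The remaining claims follow from the chain rule and $d\ge n$. ∎

### 4.2 What the Oracle Reveals

We may assume that the method makes exactly $2k$ queries. The *location* of an inner query is $x$, and that of an outer query is $p$. An outer query *opens level $\ell$* if $\|p\|<1$ and $\|r-u(p)\|<a_\ell$. Otherwise the $\ell$-th term of $f^\circ$ contributes nothing to its answer.

We use a standard change of measure.

**Lemma 10** *Consider two oracles that add the same Gaussian noise to their mean answers and agree on all noiseless coordinates. Let $\Lambda_t$ be the difference of their means at query $t$, with each noisy coordinate divided by its standard deviation. Suppose $\sum_{t\le T}\|\Lambda_t\|^2\le K$ along every transcript, where $T$ is a bounded stopping time. Then the two laws satisfy $\mathbf P(\mathcal E)^2\le e^K\,\overline{\mathbf P}(\mathcal E)$ for every event $\mathcal E$ determined by time $T$.*

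*Proof.* The likelihood ratio is $\exp\sum_{t\le T}(\Lambda_t'\xi_t-\|\Lambda_t\|^2/2)$, where the $\xi_t$ are independent standard Gaussian vectors under $\overline{\mathbf P}$. Its square is at most $e^K\exp\sum_{t\le T}(2\Lambda_t'\xi_t-2\|\Lambda_t\|^2)$, whose mean is $e^K$. Apply Cauchy–Schwarz. ∎

The *blind oracle* replaces the last coordinate $F(x)$ of $g(x)$ by zero and is otherwise unchanged. Let $\mathbf P_0$ be the joint law of the random instance and the method's interaction with the blind oracle. Our first estimate adapts the usual argument for hidden directions [23].

**Lemma 11 (Directions Are Found at Separated Points)** *With $\mathbf P_0$-probability tending to one as $n\to\infty$, uniformly in $d$ and in the method, each level $\ell$ satisfies at least one of the following:*

*(A) $\max_ie_{\ell,i}'\widehat x\ge-\gamma/16$;*

*(B) there are $4^\ell$ queries that open level $\ell$, with locations pairwise more than $8\delta$ apart.*

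*Proof.* Fix $W$, the noise and the method's random seed. Consider a simulated run in which the directions of each level are revealed in order. Suppose a query at $p$ opens level $\ell$ when $j<4^\ell$ of its directions have been revealed. Reveal $e_{\ell,j+1}$ if

$$\max_{i\le j}\{e_{\ell,i}'p-i\gamma\}\le-(j+1)\gamma+\gamma/2, \tag{8}$$

where an empty maximum is $-\infty$. In that case put $p_{\ell,j+1}=p$. Then answer the query with each maximum in $F$ restricted to the revealed indices.

Given the past, the unrevealed directions are independent and uniform. A uniform unit vector $e$ satisfies $\mathbf P(|e'p|>\gamma/16)\le2\exp(-n\gamma^2/512)$ for each $p\in\mathcal B$. By a union bound, the following event has probability tending to one: $|e'p|\le\gamma/16$ whenever $p\in\mathcal B$ is a query location or the output, and $e$ is unrevealed when $p$ is chosen. We work on this event.

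If (8) fails, some revealed term $e_{\ell,i}'p-i\gamma$ exceeds every unrevealed term by at least $7\gamma/16$. If (8) holds, term $j+1$ exceeds all later terms by at least $7\gamma/8$. The smoothing changes a difference of terms by at most $\gamma/4$. So the restricted and true $F_\ell$ agree near $p$. Blind inner answers do not involve the directions, and by induction the simulated run equals the actual run.

A level with an unrevealed direction satisfies (A). Otherwise, for $i<j$, (8) gives $e_{\ell,i}'p_{\ell,j}\le-\gamma/2$, whereas $e_{\ell,i}'p_{\ell,i}\ge-\gamma/16$. Hence $\|p_{\ell,i}-p_{\ell,j}\|\ge7\gamma/16>8\delta$, which is (B). ∎

The next lemma is the main step. It accounts for the information about the key contained in both inner and outer answers.

**Lemma 12 (The Key Must Be Learned Locally)** *There is a constant $c_0\in(0,1]$, independent of $c_1$, with the following property. Fix a sufficiently large $k$ and any $n$. With $\mathbf P_0$-probability tending to one as $d\to\infty$, uniformly in the method, every query that opens a level $\ell$ at a location $p$ is preceded by at least $c_0/a_\ell^2$ queries located within distance $2\delta$ of $p$.*

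*Proof.* Fix the directions and the method's seed. Take a finite net of $\mathcal B$ with mesh $\min\{\delta,a_1/3\}$. Its size does not depend on $d$. Fix a net point $p_0$ and a level $\ell$, and write $a=a_\ell$.

Call a query *near* if its location is within $\delta$ of $p_0$. Call it *early* if fewer than $c_0/a^2$ near queries precede it. For $r_0\in\Re^d$, let $\mathcal E(r_0)$ be the event that some early outer query has $\|r-r_0\|\le2a$.

Suppose that $\|W\|\le3$ and that the conclusion fails for level $\ell$ at a location whose closest net point is $p_0$. That query is early, and $\|r-u(p_0)\|\le a+3\|p-p_0\|\le2a$. By a union bound over the net and the levels, it suffices to prove

$$\mathbf P_0\big(\mathcal E(u(p_0)),\ \|W\|\le3\big)\to0 . \tag{9}$$

Since $8aq\le1$ by (5), we can write

$$W=\overline W+q\,\eta\,\phi(p_0)',\qquad\eta\sim\mathcal N(0,64a^2I_d/d),$$

where $\overline W$ is independent of $\eta$ and has independent centered Gaussian rows with covariance $(I-64a^2q^2\phi(p_0)\phi(p_0)')/d$. The corresponding key $\bar u=\overline W\phi/q$ satisfies $u-\bar u=\eta\,\kappa(\cdot,p_0)$.

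Fix $(\overline W,\eta)$ with $\|W\|\le3$ and $\|\eta\|\le16a$, and compare the blind oracles built from $u$ and $\bar u$. At locations outside $\mathcal B$ they agree. At a location $p\in\mathcal B$, the chain rule and Lemma 9 bound the difference of their mean answers by

$$C\big(\|u(p)-\bar u(p)\|+a_L\|\nabla u(p)-\nabla\bar u(p)\|\big).$$

This step uses $\|\nabla u\|\le3$ and needs no bound on $\overline W$. By (7) and $a_Lq\le1$, the difference is at most $Ca\,\kappa(p,p_0)$. It lies in coordinates with noise variance $1/d$. Hence

$$\|\Lambda_t\|^2\le C_1\,d\,a^2\kappa(p,p_0)^2$$

for an absolute constant $C_1\ge1$.

The early queries form an initial segment $1,\dots,T+1$. Each query is determined by the preceding answers, so $T$ is a stopping time and $\mathcal E(r_0)$ is determined by time $T$. Among the first $T$ queries, fewer than $c_0/a^2$ are near. By (5) and (7), the other queries in $\mathcal B$ contribute at most $1$ to the sum of $\kappa^2$. Thus, with $c_0=1/(8C_1)$ and $k$ large,

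$$\sum_{t\le T}\|\Lambda_t\|^2\le C_1d\,(c_0+a^2)\le d/4 .$$

Writing $\mathbf P_u$ and $\mathbf P_{\bar u}$ for the two transcript laws, Lemma 10 gives

$$\mathbf P_u\big(\mathcal E(u(p_0))\big)\le e^{d/8}\,\mathbf P_{\bar u}\big(\mathcal E(\bar u(p_0)+\eta)\big)^{1/2}. \tag{10}$$

The law $\mathbf P_{\bar u}$ does not depend on $\eta$. A ball of radius $2a$ in $\Re^d$ has volume at most $(8\pi ea^2/d)^{d/2}$, and the density of $\eta$ is at most $(d/(128\pi a^2))^{d/2}$. So $\eta$ lies in any given such ball with probability at most $(e/16)^{d/2}\le e^{-d/2}$.

There are $k$ outer queries. Averaging (10) and using Jensen's inequality, we bound the probability in (9) by

$$\sqrt k\,e^{-d/8}+\mathbf P(\|\eta\|>16a),$$

which tends to zero as $d\to\infty$. ∎

### 4.3 Proof of Theorem 8

Set $c_1^2=c_0/48$. Choose $n$, and then $d$, so large that $\mathbf P(\|W\|>3)\le1/4$ and, with $\mathbf P_0$-probability at least $1-e^{-k}/16$, both of the following hold:

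- the conclusions of Lemmas 11 and 12;
- the Gram matrix of all the $e_{\ell,i}$ has its eigenvalues in $[1/2,2]$.

The second condition can be met because the number of directions does not depend on $n$. Steps 1 and 2 take place on this event.

*Step 1: Few levels are completed.* Let $\mathcal S$ be the set of levels satisfying (B). For each $\ell\in\mathcal S$, take the $4^\ell$ closed balls of radius $2\delta$ around its separated locations. These balls are disjoint, and any ball of radius $2\delta$ meets at most one of them.

Discard those that meet a ball of a lower level in $\mathcal S$. This removes at most $\sum_{j<\ell}4^j\le4^\ell/3$ balls of level $\ell$. All remaining balls are disjoint, and by Lemma 12 each ball of level $\ell$ contains the locations of at least $c_0/a_\ell^2$ queries. Therefore

$$2k\ge\sum_{\ell\in\mathcal S}\frac23\,4^\ell\frac{c_0}{a_\ell^2}=|\mathcal S|\,\frac{2c_0k}{3c_1^2L},$$

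which gives $|\mathcal S|\le L/16$.

*Step 2: The output is suboptimal.* For $\ell\in\mathcal S$, bound the maximum in (6) below by the average. For the other levels, use (A). The Gram bound and $\|\widehat x\|\le1/2$ then give

$$F(\widehat x)\ge\epsilon\Big(\sum_{\ell\in\mathcal S}2^{-\ell}\sum_ie_{\ell,i}\Big)'\widehat x-\frac{6\epsilon}{\sqrt N}\ge-\epsilon\sqrt{\frac L{32}}-\frac{6\epsilon}{\sqrt N}.$$

On the other hand, consider the linear system $e_{\ell,i}'x=-2^{-\ell}/\sqrt{8L}$ for all $\ell,i$. Its right-hand side has squared norm $1/8$, so it has a solution with $\|x\|^2\le1/4$. By (6),

$$F^*\le-\epsilon\sqrt{L/8}+4\epsilon/\sqrt N .$$

For large $k$ it follows that $F(\widehat x)-F^*\ge\epsilon\sqrt L/8=c_1L/(8\sqrt k)$.

*Step 3: Restoring the last coordinate.* Let $\mathcal A$ be the event $F(\widehat x)-F^*<c_1L/(8\sqrt k)$. We have shown that $\mathbf P_0(\mathcal A)\le e^{-k}/16$.

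The true and blind oracles differ in one coordinate, by at most $1$, and that coordinate has noise variance $1$. Apply Lemma 10 with $K=k$ to each instance and average. This gives $\mathbf P(\mathcal A)\le1/4$ for the true oracle. Hence there is a fixed instance with $\|W\|\le3$ for which $\mathcal A^c$ has probability at least $1/2$.

*Step 4: Making the matrix a Clarke Jacobian.* It is well known that Clarke derivatives need not determine a Lipschitz function; see [24] for algorithmic consequences. We use this freedom.

Let $O\subset\Re$ be open, dense and $1$-periodic, with complement of measure $\vartheta\ge1/2$ per period. For a large integer $M$, put

$$\pi(t)=\vartheta^{-1}\int_0^t\mathbf 1\{Ms\notin O\}\,ds .$$

This function is $2$-Lipschitz, is locally constant on a dense open set, and satisfies $|\pi(t)-t|\le1/M$. Apply it coordinatewise, and define

$$\Psi(x)=\big(\pi(x),u(\pi(x)),x-\pi(x)\big),\qquad g^M(x)=\big(\Psi(x),\,F(x)-f^\circ(\Psi(x))\big),$$

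$$G^M(x)=\big[\,0,\ 0,\ I_n,\ \nabla F(x)-\nabla_zf^\circ(\Psi(x))\,\big].$$

Then $f\circ g^M=F$ and $G^M(x)\nabla f(g^M(x))=\nabla F(x)$ hold exactly. The Lipschitz constant of $g^M$ and the norm of $G^M$ are bounded by absolute constants.

On a dense open subset of $\Re^n$, the map $\pi$ is locally constant, and there $\nabla g^M=G^M$. Since $G^M$ is continuous, $G^M(x)$ is a limit of true Jacobians at every $x$. It therefore belongs to the Clarke Jacobian. With the same additive noise, the instance $(f,g^M,G^M)$ satisfies (a) and (b).

As $M\to\infty$, we have $(g^M,G^M)\to(g,G)$ uniformly on $\mathcal X$, and the differences lie in noisy coordinates. For large $M$, Lemma 10 applies with $e^K\le2$. So $\mathcal A^c$ has probability at least $1/8$ for the new instance, and

$$\mathbf E[F(\widehat x)-F^*]\ge\frac{c_1L}{64\sqrt k}.$$

This proves (c). ∎

### Remarks on the Conditional Form of Assumption 1

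If $w$ and $v$ may be dependent, as in [1], the lower bound also holds when the inclusion in item 2 is required conditionally on $v$.

Let $v_z$ be the $z$-block of $v$, and draw a fresh $\chi\sim\mathcal N(0,I_n/d)$ at each call. The Gaussian vectors $\bar v_z=v_z-\chi$ and $\bar\zeta=\zeta+v_z+\chi$ are uncorrelated, hence independent. Replace $v_z$ by $\bar v_z$, and replace $\zeta$ by $\zeta+2\chi=\bar\zeta-\bar v_z$. A method could add this noise itself, so the lower bound persists. The two occurrences of $\bar v_z$ now cancel:

$$\mathbf E[\widetilde\nabla g_w(x)\nabla f_v(g(x))\mid v]=\nabla F(x).$$

Finally, condition $\bar v_z$ and $\bar\zeta$ on having norm at most one. This preserves the identity and makes the conditional moment bounds hold almost surely. It changes the transcript law by $\mathcal O(kn/d)$ in total variation, which is negligible for large $d$.

## 5 Conclusions

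We have determined the optimal dependence on $k$ for the convex and strongly convex problems of [1]. For convex problems, composition costs exactly a factor $\log k$ in the error, and this cost disappears when the sampled Jacobians can be integrated. For strongly convex problems there is no loss in the order, and the basic SCGD is already optimal.

The lower bound uses very large dimensions and a noisy outer oracle. We have not determined the optimal convex rate in fixed dimension or for an explicitly known $f$, nor the optimal dependence on $\sigma$.
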